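# A Short Convergence Proof for Outer Approximation of Minkowski Sums of Matrix Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaminaga and Sasahara enclose a Minkowski sum of matrix ellipsoids in one matrix ellipsoid and reduce its volume by a majorization-minimization (MM) algorithm. Their main theorem states that the volume decreases monotonically and that the iterates approach the set of stationary points. We prove this theorem, under the same assumptions, from one short calculation. Each iterate determines two unit vectors. The update multiplies the iterate by their entrywise ratio, stationarity means that they coincide, and the objective falls by at least a fixed multiple of their squared distance. The proof needs no surrogate function, gradient matching, or general convergence theorem. A separate contraction argument shows that the iterates converge geometrically to the unique global minimizer.

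## I. INTRODUCTION

Replacing a Minkowski sum of ellipsoids by one enclosing ellipsoid is a basic step in set-based estimation [1]. Data-driven control describes noise by matrix ellipsoids [2], and the same step is needed there when several noise bounds are combined. For this setting, Kaminaga and Sasahara [3] introduced a family of enclosing matrix ellipsoids with one positive weight per summand, together with a closed-form MM update that reduces the volume. Their main result [3, Theorem 11] is the convergence of this update.

Their proof, which is the only one we know, has five stages. It constructs a surrogate function, minimizes it, shows by contradiction that a sublevel set is closed, and obtains strict descent by matching the gradients of the surrogate and the objective [3, Propositions 9 and 10, Lemmas 12 and 13]. Because this descent is only qualitative, the last stage invokes Zangwill's theorem [4, Sec. 7.6]. A later paper by the same authors [5] shows that the objective is convex in logarithmic variables and turns to gradient and Newton methods.

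We shorten the argument by making the descent quantitative. The update, the gradient, and the guaranteed decrease can all be read off from one pair of unit vectors. The resulting inequality replaces the surrogate analysis, and summing it over the iterations replaces Zangwill's theorem. An explicit bound on the weights replaces the argument by contradiction.

We retain two ideas from [3]: the tangent inequality for the log-determinant, and the observation that a bounded determinant controls the largest eigenvalue when the others are bounded below. Our measure of progress is a squared Hellinger distance, a device familiar from the analysis of Osborne's matrix balancing algorithm; see [6]. A direct monotonicity proof for a related multiplicative algorithm in experimental design appears in [7].

We also prove a geometric convergence rate, which the short proof does not need. In the vector-valued case, contraction arguments are known for two summands [8] and for the closely related Lewis weight iterations [9], [10]. We adapt the matrix comparison of [9]. Uniqueness and global optimality of the stationary point already follow from [5, Theorem 5.1 and Proposition 5.2] when the Minkowski sum has an interior point. To our knowledge, the rate is new in the matrix-valued case.

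Sections II and III fix the setting. Section IV contains the entire proof of the main theorem, Section V adds the rate, and Section VI concludes. The Appendix gives a direct proof of the other theorem of [3], which justifies the parameterization.

### Notation

We write $\mathbb R^K_{++}$ for the vectors with positive entries, $\mathbb S^n_{++}$ for the positive definite $n\times n$ matrices, $\preceq$ for the semidefinite order, $\otimes$ for the Kronecker product, and $\|\cdot\|$ for the Euclidean norm. The indices $k,l$ run from $1$ to $K$.

## II. PRELIMINARIES

### A. Bounding Matrix Ellipsoids

The centered matrix ellipsoid with positive definite shape matrices $Q$ and $R$ is
$$\mathcal E^0(Q,R)=\{X\mid X^\top Q^{-1}X\preceq R\}.$$
Given $Q_k\in\mathbb S^{q_k}_{++}$, $R_k\in\mathbb S^{r_k}_{++}$, $F_k\in\mathbb R^{q\times q_k}$ and $G_k\in\mathbb R^{r_k\times r}$, let $\mathcal T^0$ be the Minkowski sum of the sets $F_k\mathcal E^0(Q_k,R_k)G_k$. Put $\bar Q_k=F_kQ_kF_k^\top$ and $\bar R_k=G_k^\top R_kG_k$. For $\alpha\in\mathbb R^K_{++}$, define
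$$Q(\alpha)=\sum_k\frac{\bar Q_k}{\alpha_k},\qquad R(\alpha)=\sum_k\alpha_k\bar R_k,\qquad P(\alpha)=R(\alpha)\otimes Q(\alpha).$$
The sets $\mathcal E^0(Q(\alpha),R(\alpha))$ are the outer approximations of $\mathcal T^0$ used in [3].

### B. The Log-Determinant

For $X,Y\in\mathbb S^n_{++}$, the eigenvalues of $X^{-1}Y$ are positive. Applying $\log s\le s-1$ to each of them gives
$$\log\det Y-\log\det X\le \operatorname{tr}(X^{-1}Y)-n. \tag{1}$$
We also use the differential $d\log\det X=\operatorname{tr}(X^{-1}dX)$.

## III. PROBLEM FORMULATION

Our hypotheses are Assumptions 2 and 8 of [3].

**Assumption 1.** No $F_k$ or $G_k$ vanishes, $F=[F_1\ \cdots\ F_K]$ has rank $q$, and $[G_1^\top\ \cdots\ G_K^\top]$ has rank $r$.

**Assumption 2.** For some $\lambda>0$, we have $P(\alpha)\succ\lambda I$ on all of $\mathbb R^K_{++}$.

By Assumption 1, the matrices $\bar Q_k,\bar R_k$ are nonzero and positive semidefinite, and $Q(\alpha),R(\alpha)$ are positive definite. Volume is measured by
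$$f(\alpha)=\log\det P(\alpha)=r\log\det Q(\alpha)+q\log\det R(\alpha).$$
Multiplying $\alpha$ by a positive scalar changes neither $P$ nor $f$. The normalized weights and the stationary points among them form the sets
$$\mathcal S=\{\alpha\in\mathbb R^K_{++}\mid \operatorname{tr}R(\alpha)=r\},\qquad \Gamma=\{\alpha\in\mathcal S\mid\nabla f(\alpha)=0\}.$$

One step of the algorithm of [3] sends $\alpha$ to $\alpha^+\in\mathcal S$, where
$$\tilde\alpha_k=\sqrt{\frac{r\operatorname{tr}(Q(\alpha)^{-1}\bar Q_k)}{q\operatorname{tr}(R(\alpha)^{-1}\bar R_k)}},\qquad \alpha^+=\frac{r\,\tilde\alpha}{\operatorname{tr}R(\tilde\alpha)}. \tag{2}$$
All traces in (2) are positive. We study the sequence $\alpha^{(t+1)}=(\alpha^{(t)})^+$. Rescaling $\alpha$ does not change $\alpha^+$, so we take $\alpha^{(0)}\in\mathcal S$ without loss of generality.

## IV. CONVERGENCE OF THE MM ALGORITHM

The following is [3, Theorem 11].

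**Theorem 3.** Under Assumptions 1 and 2, for every initial point, the values $f(\alpha^{(t)})$ decrease monotonically to a finite limit, and
$$\lim_{t\to\infty}\ \inf_{\alpha^*\in\Gamma}\|\alpha^{(t)}-\alpha^*\|=0.$$

To prove it, we associate with $\alpha$ two positive vectors $x=x(\alpha)$ and $y=y(\alpha)$, defined by
$$x_k^2=\frac{\operatorname{tr}(Q(\alpha)^{-1}\bar Q_k)}{q\,\alpha_k},\qquad y_k^2=\frac{\alpha_k\operatorname{tr}(R(\alpha)^{-1}\bar R_k)}{r}.$$
Summing over $k$ gives $\|x\|^2=\operatorname{tr}(I_q)/q=1$, and likewise $\|y\|=1$.

**Lemma 4.** Under Assumption 1, every $\alpha\in\mathbb R^K_{++}$ satisfies
$$f(\alpha^+)\le f(\alpha)-qr\,\|x-y\|^2. \tag{3}$$
Moreover, $\nabla f(\alpha)=0$ if and only if $x=y$.

*Proof.* The update (2) reads $\tilde\alpha_k=\alpha_kx_k/y_k$. Hence
$$\begin{aligned}
\operatorname{tr}\big(Q(\alpha)^{-1}Q(\tilde\alpha)\big)&=q\sum_k\frac{\alpha_k}{\tilde\alpha_k}\,x_k^2=q\,x^\top y,\\
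\operatorname{tr}\big(R(\alpha)^{-1}R(\tilde\alpha)\big)&=r\sum_k\frac{\tilde\alpha_k}{\alpha_k}\,y_k^2=r\,x^\top y.
\end{aligned}$$
Since $f(\alpha^+)=f(\tilde\alpha)$, inequality (1) gives
$$f(\alpha^+)-f(\alpha)\le 2qr\,(x^\top y-1)=-qr\,\|x-y\|^2 .$$
The last claim holds because differentiation gives $\partial f/\partial\alpha_k=qr\,(y_k^2-x_k^2)/\alpha_k$. ∎

*Proof of Theorem 3.* The values $f(\alpha^{(t)})$ decrease by (3), strictly whenever $\alpha^{(t)}\notin\Gamma$. They exceed $qr\log\lambda$, so they converge. Summing (3) over $t$ then shows that
$$x(\alpha^{(t)})-y(\alpha^{(t)})\to0. \tag{4}$$
The $qr$ eigenvalues of $P(\alpha)$ exceed $\lambda$ and have product $e^{f(\alpha)}$. Therefore, with $\Lambda=\lambda^{1-qr}e^{f(\alpha^{(0)})}$,
$$f(\alpha)\le f(\alpha^{(0)})\quad\Longrightarrow\quad P(\alpha)\preceq\Lambda I. \tag{5}$$
Each iterate has $\operatorname{tr}R=r$, and so $\operatorname{tr}Q=\operatorname{tr}P/r\le q\Lambda$. Keeping only the $k$th term of $\operatorname{tr}Q$ and of $\operatorname{tr}R$ gives
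$$0<\frac{\operatorname{tr}\bar Q_k}{q\Lambda}\le\alpha_k^{(t)}\le\frac{r}{\operatorname{tr}\bar R_k}.$$
Thus the sequence is bounded and its cluster points lie in $\mathcal S$, where $x$ and $y$ are continuous. By (4) and Lemma 4, they all lie in $\Gamma$. The distance from a bounded sequence to its set of cluster points tends to zero, which proves the theorem. ∎

## V. RATE OF CONVERGENCE

We now strengthen the conclusion. For $\alpha,\beta\in\mathbb R^K_{++}$, let
$$\rho(\alpha,\beta)=\max_{k,l}\frac{\alpha_k\beta_l}{\alpha_l\beta_k}\ge1.$$
This quantity is symmetric in $\alpha$ and $\beta$, and its logarithm is Hilbert's projective distance.

**Theorem 5.** Under Assumptions 1 and 2, the set $\Gamma$ consists of one point $\alpha^\star$, which minimizes $f$ globally. For every $\alpha^{(0)}\in\mathcal S$, with $\Lambda$ as in (5),
$$\max_k\left|\frac{\alpha_k^{(t)}}{\alpha_k^\star}-1\right|\le\left(1-\frac{\lambda}{K\Lambda}\right)^{t}\big(\rho(\alpha^{(0)},\alpha^\star)-1\big). \tag{6}$$

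For $r=1$, the square root in (2) already produces a contraction, as in [9]. For general $r$, that comparison shows only that $\rho$ does not increase. The missing gain comes from the terms $k=l$ in the expansion
$$P(\alpha)=\sum_{k,l}\frac{\alpha_l}{\alpha_k}\,\bar R_l\otimes\bar Q_k,$$
which do not depend on $\alpha$.

**Lemma 6.** Under Assumptions 1 and 2, suppose that $P(\alpha)\preceq LI$ and $P(\beta)\preceq LI$, and put $\delta=\lambda/(KL)\in(0,1)$. Then
$$\rho(\alpha^+,\beta^+)-1\le(1-\delta)\big(\rho(\alpha,\beta)-1\big).$$

*Proof.* Write $\rho=\rho(\alpha,\beta)$ and $\mu=\rho-\delta(\rho-1)$. We must show that $\rho(\alpha^+,\beta^+)\le\mu$.

Fix unit vectors $u\in\mathbb R^q$ and $v\in\mathbb R^r$. Set $a_k=u^\top\bar Q_ku$, $b_k=v^\top\bar R_kv$, and
$$p(\gamma)=(v\otimes u)^\top P(\gamma)(v\otimes u)=\sum_{k,l}\frac{\gamma_l}{\gamma_k}\,a_kb_l .$$
Apply Assumption 2 at $\gamma_k=\sqrt{(a_k+\varepsilon)/(b_k+\varepsilon)}$. Both $a_k/\gamma_k$ and $\gamma_kb_k$ are at most $\sqrt{(a_k+\varepsilon)(b_k+\varepsilon)}$, so letting $\varepsilon\downarrow0$ gives
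$$\lambda\le\Big(\sum_k\sqrt{a_kb_k}\Big)^2\le K\sum_ka_kb_k .$$
Hence $\sum_ka_kb_k\ge\delta L\ge\delta\,p(\alpha)$. By the definition of $\rho$, every term of
$$\rho\,p(\alpha)-p(\beta)=\sum_{k,l}\Big(\rho\,\frac{\alpha_l}{\alpha_k}-\frac{\beta_l}{\beta_k}\Big)a_kb_l$$
is nonnegative. The terms with $k=l$ contribute at least $(\rho-1)\delta\,p(\alpha)$. Thus $p(\beta)\le\mu\,p(\alpha)$.

The matrix $P(\alpha)^{-1}P(\beta)$ is the Kronecker product of $R(\alpha)^{-1}R(\beta)$ and $Q(\alpha)^{-1}Q(\beta)$, both of which have positive eigenvalues. Its largest eigenvalue therefore has an eigenvector of the form $v\otimes u$, and equals $p(\beta)/p(\alpha)$ for that choice of $u$ and $v$. It follows that $P(\beta)\preceq\mu P(\alpha)$. The same holds with $\alpha$ and $\beta$ exchanged, and inversion gives
$$\mu^{-1}P(\alpha)^{-1}\preceq P(\beta)^{-1}\preceq\mu P(\alpha)^{-1}. \tag{7}$$

Finally, (2) implies
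$$\left(\frac{\alpha_k^+}{\alpha_l^+}\right)^2=\frac{\operatorname{tr}\big(P(\alpha)^{-1}(\bar R_l\otimes\bar Q_k)\big)}{\operatorname{tr}\big(P(\alpha)^{-1}(\bar R_k\otimes\bar Q_l)\big)}.$$
By (7), replacing $\alpha$ with $\beta$ multiplies each of these traces by a factor between $\mu^{-1}$ and $\mu$. Hence $\rho(\alpha^+,\beta^+)^2\le\mu^2$. ∎

*Proof of Theorem 5.* By Theorem 3, $\Gamma$ is nonempty. Take any $\alpha^\star\in\Gamma$. At this point $x=y$, so it is fixed by (2). Choose $L\ge\Lambda$ with $P(\alpha^\star)\preceq LI$. By (5), Lemma 6 applies to every pair $(\alpha^{(t)},\alpha^\star)$.

Both points of such a pair lie in $\mathcal S$, so some ratio $\alpha_k^{(t)}/\alpha_k^\star$ is at least $1$ and some ratio is at most $1$. Every ratio is therefore within $\rho(\alpha^{(t)},\alpha^\star)-1$ of $1$. Iterating Lemma 6 now gives (6) with $L$ in place of $\Lambda$.

In particular, $\alpha^{(t)}\to\alpha^\star$. Since $\alpha^\star\in\Gamma$ was arbitrary, $\Gamma$ has only one point. Monotonicity gives $f(\alpha^\star)\le f(\alpha^{(0)})$ for every initial point, so $\alpha^\star$ is a global minimizer. By (5), we may therefore take $L=\Lambda$. ∎

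## VI. CONCLUSION

The convergence theorem of Kaminaga and Sasahara follows from the descent inequality (3) and a trace bound on the weights. Under the same assumptions, the iterates converge geometrically to the best member of the parameterized family, whatever the initial point. We have not tried to optimize the constant in (6).

## APPENDIX

The following statement is [3, Theorem 6]. It is not used in the proofs above. Its first part adapts the support function argument of [1].

**Proposition A.** Under Assumption 1, $\mathcal T^0\subseteq\mathcal E^0(Q(\alpha),R(\alpha))$ for all $\alpha\in\mathbb R^K_{++}$. Moreover, suppose that $Q,R\succ0$ and a nonnegative vector $\alpha$ satisfy
$$D:=\operatorname{diag}_k(\alpha_kQ_k^{-1})\succeq F^\top Q^{-1}F,\qquad R\succeq\sum_k\alpha_k\bar R_k .$$
Then $\alpha\in\mathbb R^K_{++}$ and $\mathcal E^0(Q(\alpha),R(\alpha))\subseteq\mathcal E^0(Q,R)$.

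*Proof.* We have $w^\top Q^{-1}w=\max_{u\ne0}(u^\top w)^2/(u^\top Qu)$. Thus $X\in\mathcal E^0(Q,R)$ exactly when $(u^\top Xv)^2\le(u^\top Qu)(v^\top Rv)$ for all $u,v$. For $X\in\mathcal T^0$, we apply this to each summand and use the Cauchy–Schwarz inequality:
$$|u^\top Xv|\le\sum_k\sqrt{(u^\top\bar Q_ku)(v^\top\bar R_kv)}\le\sqrt{(u^\top Q(\alpha)u)(v^\top R(\alpha)v)} .$$
This proves the first claim.

For the second, the diagonal blocks of $D\succeq F^\top Q^{-1}F$ force $\alpha_k>0$, because $F_k\neq0$. The matrix $W=D^{-1}F^\top Q(\alpha)^{-1}$ satisfies $FW=I$, so $Q(\alpha)^{-1}=W^\top DW\succeq Q^{-1}$. Every $X\in\mathcal E^0(Q(\alpha),R(\alpha))$ then satisfies
$$X^\top Q^{-1}X\preceq X^\top Q(\alpha)^{-1}X\preceq R(\alpha)\preceq R. \qquad ∎$$
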